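# Sharp rates for testing equal correlation matrices with paired data under direct effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for testing equality of two $p\times p$ correlation matrices from $n$ Gaussian pairs with zero means and unit variances. The alternatives follow a direct effect model: the cross block of the joint precision matrix is diagonal, with entries of one sign and comparable size. The two correlation matrices are arbitrary, except that their off-diagonal entries stay away from $\pm1$. For effects of constant order, the smallest detectable sum of squared differences of Fisher transformed correlations is of order
$$p^{3/2}/n+p^2/n^{5/2},$$
against $p^2/n$ for independent samples. The lower bound holds for every test that keeps its level on exchangeable pairs, and so for every permutation test that swaps within pairs. A test based on ridge whitening attains it and keeps its level for any cross-correlation. The second term disappears if the level is required only within the direct effect model, with effects of known order.

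**Keywords:** correlation matrix, Fisher transform, paired data, minimax testing, permutation test, direct effect model

## 1 Introduction

Gene expression is often measured in a tumor and in adjacent healthy tissue of the same patient. To decide whether the genes of a pathway interact differently in the two tissues, one compares their correlation matrices:
$$H_0:R_1=R_2\quad\text{vs}\quad H_1:R_1\ne R_2 .$$
The number of genes $p$ usually exceeds the number of patients $n$, and the matrices can be dense.

Two families of tests dominate the high-dimensional literature. One uses sums of squares (Schott, 2007; Li and Chen, 2012). For this family, Cai and Ma (2013) showed that $p/n$ is the optimal squared Frobenius separation from the identity matrix when $p/n$ is bounded. The other uses maxima or thresholding and is aimed at sparse differences (Cai, Liu and Xia, 2013; Chen, Guo and Qiu, 2019). These results concern one sample or two independent samples. Covariance tests for repeated measurements were given by Zhong, Li and Santo (2019).

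Caballe, Bochkina, Mayer and Papastathopoulos (2018) treated paired correlation matrices, and calibrated their tests by swapping observations within pairs. Let $\delta_0^2$ be the sum of squared differences of the Fisher transformed correlations. Their sufficient condition for the power of the average of squares test asks for $\delta_0^2$ of order $p/n$ under weak dependence, rising to $p^2/n$ under strong dependence. Their simulations consider dense matrices with independent samples, and sparse matrices with samples linked by a direct effect model (Wit and Abbruzzo, 2015).

We determine how far such a condition can be improved when dense matrices and direct effects occur together, with an effect on every gene. Pairing then changes the exponents of the problem. For effects of constant order and $p\ge n^3$, the smallest detectable root mean square change is of order $n^{-5/4}$, instead of $n^{-1/2}$. No swap test does uniformly better, however large $p$ or the effects become. We know of no earlier minimax rate for this problem that reflects the pairing and leaves the spectra unrestricted.

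Section 2 describes the model and the test. Section 3 states the upper and lower bounds. Section 4 discusses their scope, and the appendix contains the proofs.

## 2 Hypothesis testing problem

### 2.1 Problem setting and direct effects

As in Caballe et al. (2018), we observe
$$(Y^{(1)}_k,Y^{(2)}_k)\overset{iid}{\sim}N_{2p}(0,R),\qquad R=\begin{pmatrix}R_1&R_{12}\\R_{12}^\top&R_2\end{pmatrix},\qquad k=1,\dots,n,$$
where $R$ is a positive definite correlation matrix. With $g=\operatorname{artanh}$, put
$$\Delta=R_1-R_2,\qquad \delta_0^2=\sum_{i<j}\{g(r^{(1)}_{ij})-g(r^{(2)}_{ij})\}^2,\qquad m=p(p-1)/2 .$$

Fix $L\ge1$ and $\bar r\in[3/4,1)$. For $\kappa\ge0$, let $\mathcal D(\kappa)$ be the set of $R$ such that the off-diagonal entries of $R_1$ and $R_2$ lie in $[-\bar r,\bar r]$ and
$$(R^{-1})_{12}=-\operatorname{diag}(\kappa_1,\dots,\kappa_p),\qquad \kappa\le\kappa_i\le L\kappa .$$
In the conditional independence graph, the only edges between the tissues join a gene to itself. The case $\kappa=0$ gives independent samples. On $\mathcal D(\kappa)$,
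$$\|\Delta\|_F^2\le2\delta_0^2\le(1-\bar r^2)^{-2}\|\Delta\|_F^2. \tag{1}$$

The condition on $R^{-1}$ does not restrict $R_1$ and $R_2$. For equal effects it defines the entropic optimal transport coupling, which exists for any two nondegenerate Gaussian margins (Janati et al., 2020, Theorem 1). Unequal effects follow by rescaling.

We consider three null classes:

- $\mathcal N$ contains all $R$ with $R_1=R_2$.
- $\mathcal N_{\rm ex}$ contains those for which $R_{12}$ is also symmetric, so that the pairs are exchangeable.
- $\mathcal N_\kappa=\mathcal N\cap\mathcal D(\kappa)$.

A *swap test* obtains its p-value from the $2^n$ ways of exchanging $Y_k^{(1)}$ and $Y_k^{(2)}$. Whatever its statistic, it keeps its level on $\mathcal N_{\rm ex}$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a null class $\mathcal N'$, let $\rho(\mathcal N')$ be the infimum of the $x$ for which some test has level $\alpha$ on $\mathcal N'$ and power at least $1-\beta$ at every $R\in\mathcal D(\kappa)$ with $\delta_0^2\ge x$. The strength of pairing enters through
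$$\Gamma=(1+\kappa)(1+\kappa p).$$
Unless stated otherwise, constants depend only on $\alpha,\beta,L,\bar r$.

### 2.2 Sums and differences

Following Pitman (1939) and Morgan (1939), set $U=(Y^{(1)}+Y^{(2)})/\sqrt2$ and $V=(Y^{(1)}-Y^{(2)})/\sqrt2$, and write
$$A=\operatorname{cov}(U),\qquad B=\operatorname{cov}(V),\qquad K=\mathbf E\,UV^\top .$$
Then $\Delta=K+K^\top$ and $A+B=R_1+R_2$. The pair is exchangeable exactly when $K=0$.

We use the same notation for centered Gaussian pairs with any variances. Such a pair *has direct effect $\kappa$* if the cross block of its precision matrix is $-\kappa I$.

**Lemma 1** (*Parametrization of the model*). Let $\kappa>0$, $\varepsilon=1/(2\kappa)$, $\tilde A=A+\varepsilon I$ and $G=A\tilde A^{-1}$. A nondegenerate pair has direct effect $\kappa$ if and only if, for a symmetric matrix $S$,
$$K=\tilde AS,\qquad B=S\tilde AS+\varepsilon G. \tag{2}$$
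In that case $\|S\|\le1$ and
$$V\mid U\sim N(SG^{-1}U,\Lambda),\qquad \Lambda=\varepsilon(G-SG^{-1}S). \tag{3}$$

The next lemma shows that the differences $V$ can be noisy only if $\Delta$ is large. Let $\mu(H)=\operatorname{tr}(H\Delta H\Delta)$, which is increasing in $H$ on the positive semidefinite cone, and let $H_\tau=\tau(A+\tau I)^{-1}$.

**Lemma 2** (*Noise in the differences*). For $R\in\mathcal D(\kappa)$ and $\tau>0$,
$$\|B\|_F\le 4Lp\,\Gamma^{-1/2}+L\{2\mu(H_\tau)\}^{1/2}+L^2\|\Delta\|_F^2/\tau. \tag{4}$$
Moreover, $\mathcal N_\kappa\subset\mathcal N_{\rm ex}$.

Both lemmas are proved in Section 5.2.

### 2.3 Test statistics

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. From the first $n_1$ pairs compute
$$\hat A=n_1^{-1}\sum_{k\le n_1}U_kU_k^\top,\qquad \hat H=(I+n\hat A/p)^{-1}.$$
For the other pairs put $D_k=Y_k^{(1)}Y_k^{(1)\top}-Y_k^{(2)}Y_k^{(2)\top}$ and $\phi_{kl}=\operatorname{tr}(HD_kHD_l)$, and define
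$$T(H)=\frac{\sum_{k\ne l}\phi_{kl}}{n_2(n_2-1)},\qquad \hat\sigma^2(H)=\frac{2\sum_{k\ne l}\phi_{kl}^2}{\{n_2(n_2-1)\}^2}.$$
The *whitened test* rejects if $T(H)>c_\alpha\hat\sigma(H)$ for $H=I$ or for $H=\hat H$, with $c_\alpha$ as in Lemma 3. It uses neither $\kappa$ nor $L$. Its *swap version* rejects if $T(I)$ or $T(\hat H)$ has a swap p-value of at most $\alpha/2$.

The statistic $T(I)$ is a paired form of that of Li and Chen (2012). Ridge whitening was used for means by Chen et al. (2011). Shu and Zhu (2026) apply a common linear transformation before comparing covariances of independent samples.

## 3 Size, power and lower bounds

### 3.1 Whitened test

**Lemma 3** (*Fixed weights*). There are constants $c_\alpha\ge(2/\alpha)^{1/2}$, depending only on $\alpha$, and $C_1$ such that the following hold for $n\ge4$ and every fixed positive definite $H$.

(a) If $\Delta=0$, then $\Pr\{T(H)>c_\alpha\hat\sigma(H)\}\le\alpha/2$.

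(b) This probability is at least $1-\beta/2$ if
$$\mu(H)\ge C_1\|H^{1/2}AH^{1/2}\|_F\|H^{1/2}BH^{1/2}\|_F/n .$$

**Theorem 1** (*Size and power of the whitened test*). Let $n\ge4$. The whitened test has level $\alpha$ on $\mathcal N$, and its swap version has level $\alpha$ on $\mathcal N_{\rm ex}$. There is a constant $C$ such that, for all $\kappa\ge0$, both have power at least $1-\beta$ at every $R\in\mathcal D(\kappa)$ with
$$\delta_0^2\ge C\left(\frac{p^2}{n\sqrt\Gamma}+\frac{p^2}{n^{5/2}}\right).$$

The proofs are in Section 5.3.

### 3.2 Lower bounds

**Theorem 2** (*Lower bound within the model*). There is $c>0$ such that $\rho(\mathcal N_\kappa)\ge c\,p^2/(n\sqrt\Gamma)$ for all $n\ge1$, $p\ge16$ and $\kappa\ge0$.

**Theorem 3** (*Lower bound under exchangeability*). There are $c>0$ and $C_0\ge1$ such that
$$\rho(\mathcal N_{\rm ex})\ge c\,p^2/n^{5/2}$$
whenever $n\ge2$, $p\ge C_0n$ and $\kappa p\ge C_0n^2$.

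The proofs are in Sections 5.4 to 5.6. The example behind Theorem 3 has three layers.

1. The sums $U$ contain about $n$ factors of variance about $p/n$.
2. Hidden among them is a factor of variance about $p/n^{3/2}$, which the direct effects pass on to $V$. With $n$ patients it cannot be told apart from independent noise in $V$, which an exchangeable null is allowed to contain.
3. This factor has correlation about $n^{-1/2}$ with a leading factor of $U$, whose variance is about $p$.

The resulting $\|\Delta\|_F^2$ is of order $n^{-1}\cdot p\cdot pn^{-3/2}$.

### 3.3 Comparison of the rates

**Theorem 4** (*Optimal separation*). Let $p\ge16$ and $\kappa\ge0$.

(a) If $n\ge4$, and either $\kappa\le1$ or $p\ge C_0n$, then
$$\rho(\mathcal N)\asymp\rho(\mathcal N_{\rm ex})\asymp\frac{p^2}{n\sqrt\Gamma}+\frac{p^2}{n^{5/2}} .$$

(b) If $n\ge2$, then $\rho(\mathcal N_\kappa)\asymp p^2/(n\sqrt\Gamma)$.

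**Corollary 1.** Let $n\ge4$ and $p\ge16$. With constants that may also depend on a fixed $\kappa$, the rates are as follows.

| Pairing | Level required on | $\delta_0^2$ | Root mean square change $\delta_0/\sqrt m$ |
|---|---|---|---|
| $\kappa=0$ | any of the three classes | $p^2/n$ | $n^{-1/2}$ |
| $0<\kappa\le1$ | $\mathcal N$ or $\mathcal N_{\rm ex}$ | $p^{3/2}/n+p^2/n^{5/2}$ | $p^{-1/4}n^{-1/2}+n^{-5/4}$ |
| $0<\kappa\le1$ | $\mathcal N_\kappa$ | $p^{3/2}/n$ | $p^{-1/4}n^{-1/2}$ |

For fixed $\kappa\in(0,1]$, calibration by swaps therefore costs only a constant when $p\le n^3$. For larger $p$ it costs a factor of order $(p/n^3)^{1/2}$ in $\delta_0^2$. Extending the level from exchangeable pairs to all cross-correlations costs only a further constant.

## 4 Discussion

Under direct effects of constant order, the condition $\delta_0^2\gtrsim p/n$ that Caballe et al. (2018) obtain for weak dependence cannot be extended to dense matrices by any test. The worst-case rate $p^2/n$ can nevertheless be improved by a polynomial factor, and Theorem 4 identifies that factor.

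The gain needs effects on nearly all genes. If a fixed fraction of them has none, as in the simulations of Caballe et al., Theorem 2 with $\kappa=0$ applied to those genes gives a lower bound of order $p^2/n$ again.

The upper bounds use the known means and variances of the model. The lower bounds remain true when these are unknown, but we have not proved matching upper bounds in that case. The bound $\bar r$ is used only through (1) and can be dropped if separation is measured by $\|\Delta\|_F^2$. We have not optimized the constants, and the power statement of Theorem 1 is informative only when $n$ exceeds a constant.

## 5 Appendix

### 5.1 Auxiliary results

Write TV for total variation distance. We use four known results, in which $C$ is an absolute constant.

**(F1)** $\mathrm{TV}\{N(0,\Sigma),N(0,\Sigma')\}\le\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$ (Devroye, Mehrabian and Reddad, 2018). Also, $\mathrm{TV}\{N(u,\Sigma),N(0,\Sigma)\}\le\|\Sigma^{-1/2}u\|$. For $n$ independent copies the bounds are multiplied by $\sqrt n$.

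**(F2)** A nonzero polynomial $Q$ of degree at most $d$ in a nondegenerate Gaussian vector satisfies $\Pr(|Q|\le t\,\mathbf E|Q|)\le Cd\,t^{1/d}$ (Carbery and Wright, 2001).

**(F3)** The second moment matrix $\hat\Sigma$ of $n$ independent $N(0,\Sigma)$ vectors satisfies $\mathbf E\|\hat\Sigma-\Sigma\|\le C\{(\|\Sigma\|\operatorname{tr}\Sigma/n)^{1/2}+\operatorname{tr}\Sigma/n\}$ (Koltchinskii and Lounici, 2017).

**(F4)** If $h$ has an even density $e^{-\psi}$ on a convex set and $\nabla^2\psi\succeq cI$ with $c>0$, then $\mathbf Ee^{\langle u,h\rangle}\le e^{\|u\|^2/(2c)}$. This follows by applying the variance inequality of Brascamp and Lieb (1976) to the exponential tilts of $h$.

**Lemma 4** (*Translation of a Wishart matrix*). Let $W$ be an $N\times N$ standard Wishart matrix with $q\ge2N+10$ degrees of freedom. For fixed symmetric $P$, $\mathrm{TV}(W+P,W)\le C\|P\|_F/\sqrt q$.

*Proof.* The density $\varphi$ is proportional to $(\det W)^\gamma e^{-\operatorname{tr}W/2}$, with $\gamma=(q-N-1)/2\ge5$. Extended by zero, it is twice continuously differentiable on the symmetric matrices. Hence $2\,\mathrm{TV}\le\int|\partial_P\varphi|$, and
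$$\Big(\int|\partial_P\varphi|\Big)^2\le\mathbf E(\partial_P\log\varphi)^2=-\mathbf E\,\partial_P^2\log\varphi=\gamma\,\mathbf E\operatorname{tr}\{(W^{-1}P)^2\}\le\gamma\operatorname{tr}(P^2\,\mathbf EW^{-2}).$$
Finally, $\mathbf EW^{-2}=(q-1)I/\{(q-N)(q-N-1)(q-N-3)\}$ (von Rosen, 1988). ∎

### 5.2 Structure of the direct effect model

*Proof of Lemma 1.* Let $\Sigma$ be the covariance of $(U,V)$, and write $\Sigma^{-1}=\begin{pmatrix}P&Q\\Q^\top&P'\end{pmatrix}$. The cross block of the original precision matrix is $(P-P'+Q^\top-Q)/2$. So the pair has direct effect $\kappa$ exactly when $Q=Q^\top$ and $P'=P+I/\varepsilon$.

Suppose this holds. With $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$,
$$\varepsilon(\Sigma^{-1}J-J\Sigma^{-1})=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$
Multiply on both sides by $\Sigma$. The first block row gives
$$\varepsilon(K^\top-K)=KA-AK^\top,\qquad\varepsilon(B-A)=K^2-AB .$$
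The first equation says that $S=\tilde A^{-1}K$ is symmetric. The second says that $\tilde AB=K^2+\varepsilon A$. Together they give (2).

Now assume (2). Then $K^\top A^{-1}=SG^{-1}$ and $B-K^\top A^{-1}K=\Lambda$, which proves (3). With $S_0=G^{-1/2}SG^{-1/2}$ we have $\Lambda=\varepsilon G^{1/2}(I-S_0^2)G^{1/2}$. Since $\Lambda\succ0$, it follows that $\|S\|\le\|S_0\|<1$. Block inversion gives
$$Q=-\varepsilon^{-1}G^{-1/2}S_0(I-S_0^2)^{-1}G^{-1/2},\qquad P'-P=\varepsilon^{-1}G^{-1}-A^{-1}=I/\varepsilon .$$
As $Q$ is symmetric, the pair has direct effect $\kappa$. ∎

*Proof of Lemma 2.* If $\kappa=0$, then $\|B\|_F\le\operatorname{tr}B\le2p$ and both claims are immediate. Let $\kappa>0$. First take a pair with direct effect $\kappa$ and $\operatorname{tr}A\le2Lp$.

Work in an eigenbasis of $A$, with eigenvalues $a_i$, and put $\tilde a_i=a_i+\varepsilon$. By (2), $\Delta_{ij}=(\tilde a_i+\tilde a_j)S_{ij}$. In particular, $\Delta=0$ implies $K=0$.

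The eigenvalues of $\varepsilon G$ are at most $\min(a_i,\varepsilon)$. Treating the cases $\kappa\le1/p$, $1/p<\kappa\le1$ and $\kappa>1$ in turn, we get
$$\|\varepsilon G\|_F^2\le\min\{4L^2p^2,\,2Lp\varepsilon,\,p\varepsilon^2\}\le16L^2p^2/\Gamma .$$

Split $\tilde A=\tilde A_-+\tilde A_+$ according to whether $\tilde a_i\le\tau$ or $\tilde a_i>\tau$. Then
$$\|S\tilde A_+S\|_F\le\operatorname{tr}(S\tilde A_+S)=\sum_{\tilde a_i>\tau}\sum_j\tilde a_iS_{ij}^2\le\|\Delta\|_F^2/\tau .$$
Let $h_i=\tau/(a_i+\tau)$. If $\tilde a_i\le\tau$, then $h_i\ge1/2$ and $h_j(\tilde a_i+\tilde a_j)\ge\tilde a_i$ for every $j$. Therefore
$$\|S\tilde A_-S\|_F^2\le\|\tilde A_-S\|_F^2\le2\sum_{i,j}h_ih_j(\tilde a_i+\tilde a_j)^2S_{ij}^2=2\mu(H_\tau).$$
By (2), the three bounds add up to a bound on $\|B\|_F$.

For general $R\in\mathcal D(\kappa)$, multiply both vectors by $F=\operatorname{diag}(\kappa_i/\kappa)^{1/2}$. The new pair, marked by primes, has direct effect $\kappa$ and $\operatorname{tr}A'\le2Lp$. It is exchangeable if and only if the original pair is. Also $\|B\|_F\le\|B'\|_F$ and $\|\Delta'\|_F\le L\|\Delta\|_F$. Finally,
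$$FH'_\tau F=\tau(A+\tau F^{-2})^{-1}\preceq LH_\tau,$$
so $\mu'(H'_\tau)\le L^2\mu(H_\tau)$. This gives (4). ∎

### 5.3 Size and power of the whitened test

*Proof of Lemma 3.* Multiplying the data by $H^{1/2}$, we may take $H=I$, since unit variances are not used here. From $D_k=U_kV_k^\top+V_kU_k^\top$ we get
$$\phi_{kl}=2(U_k^\top U_l)(V_k^\top V_l)+2(U_k^\top V_l)(V_k^\top U_l).$$
Independent centered Gaussian vectors satisfy $\mathbf E(\xi^\top\xi')^4\le9\{\mathbf E(\xi^\top\xi')^2\}^2$, and $\operatorname{tr}(AB)\le\|A\|_F\|B\|_F$. Hence
$$s:=(\mathbf E\phi_{kl}^2)^{1/2}\le12\|A\|_F\|B\|_F .$$
The operator $\mathbf E(D_k\otimes D_k)$ has Hilbert–Schmidt norm $s$. Thus $\mathbf E\langle D_k,\Delta\rangle^2\le\mu s$, where $\mu=\|\Delta\|_F^2$. The variance formula for U-statistics gives
$$\mathbf ET=\mu,\qquad\operatorname{var}T\le\frac{4\mu s}{n_2}+\sigma^2,\qquad\sigma^2:=\mathbf E\hat\sigma^2=\frac{2s^2}{n_2(n_2-1)} . \tag{5}$$

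The statistic $\hat\sigma^2$ is a polynomial of degree 8. If $\mu=0$, then (F2) and Chebyshev's inequality give
$$\Pr(T>c_\alpha\hat\sigma)\le\Pr(\hat\sigma^2\le t\sigma^2)+\Pr(T>c_\alpha\sqrt t\,\sigma)\le8Ct^{1/8}+1/(c_\alpha^2t).$$
Choosing $t$ small and then $c_\alpha$ large proves (a).

For (b), when $C_1$ is large, (5) shows that $\{T\le\mu/2\}$ and $\{c_\alpha\hat\sigma\ge\mu/2\}$ each have probability at most $\beta/4$. ∎

*Proof of Theorem 1.* The level of the whitened test follows from Lemma 3(a), conditionally on $\hat H$. A swap changes the sign of $D_k$ and leaves $\hat H$ fixed. The swap distribution of $T(H)$ therefore has mean zero and variance $\hat\sigma^2(H)$. By Chebyshev's inequality, the swap version rejects whenever the whitened test does. Its level on $\mathcal N_{\rm ex}$ follows from exchangeability.

For the power, let $b=\|B\|_F$ and note that $\|A\|_F\le2p$. If $\|\Delta\|_F^2\ge2C_1pb/n$, then Lemma 3(b) applies with $H=I$. Assume therefore that $\|\Delta\|_F^2<2C_1pb/n$. By (1) and the hypothesis on $\delta_0^2$,
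$$b\ge C'p\,(\Gamma^{-1/2}+n^{-3/2}), \tag{6}$$
where $C'$ can be made as large as we wish through $C$.

Take $\tau=Jp/n$ for a constant $J\ge\max(1,6L^2C_1)$. The last term in (4) is at most $b/3$. By (6), so is the first. Hence $\mu(H_\tau)\ge b^2/(18L^2)$.

The covariance of $(A+\tau I)^{-1/2}U$ has norm at most 1 and trace at most $2n/J$. For large $J$, (F3) and Markov's inequality give
$$\tfrac12(A+\tau I)\preceq\hat A+\tau I\preceq2(A+\tau I)$$
with probability at least $1-\beta/2$. On this event $H_\tau/(2J)\preceq\hat H\preceq2H_\tau$. Also $\hat H\preceq I$, so $\hat H^{1/2}A\hat H^{1/2}$ has norm at most $2\tau$ and trace at most $2p$. It follows that
$$\mu(\hat H)\ge\frac{b^2}{72L^2J^2},\qquad\|\hat H^{1/2}A\hat H^{1/2}\|_F\|\hat H^{1/2}B\hat H^{1/2}\|_F\le\frac{2\sqrt J\,pb}{\sqrt n}.$$
By (6) with $C'$ large, Lemma 3(b) applies to $\hat H$. ∎

### 5.4 Construction of correlation matrices

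Each lower bound exhibits a prior on the null class and a prior on the alternatives whose data distributions are at distance less than $1-\alpha-\beta$. In Sections 5.4 to 5.6, the constants in $\lesssim$ and $\asymp$ are absolute.

The examples are built in a smaller dimension and then given exact unit variances. Let $\ell_j$ be positive multiples of 4 with $\sum_j\ell_j\le p$. A *core* is a nondegenerate centered Gaussian pair $(\xi^{(1)},\xi^{(2)})$ with $\operatorname{var}\xi^{(i)}_j=\ell_j\nu_j^{(i)}$ and $\nu_j^{(i)}\le1/4$. For a random core and fixed numbers $\bar\nu_j\in[0,1/4]$, put
$$\mathcal E=\mathbf E\sum_j\big\{(\nu_j^{(1)}-\bar\nu_j)^2+(\nu_j^{(2)}-\bar\nu_j)^2+\kappa\ell_j(\nu_j^{(1)}-\nu_j^{(2)})^2\big\}.$$

**Lemma 5** (*Embedding*). Given $\kappa\ge0$, each core defines a correlation matrix $R$ with the following properties.

(a) The off-diagonal entries of $R_1$ and $R_2$ lie in $[-3/4,3/4]$, and $\|R_1-R_2\|_F\ge\|\Delta_{\rm core}\|_F$.

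(b) If the core has direct effect $\kappa$, so does $R$. If the core is exchangeable, so is $R$.

(c) Take two priors on cores, with quantities $\mathcal E$ and $\mathcal E'$ for the same $\bar\nu_j$. The distance between the laws of $n$ observations from $R$ exceeds the distance between the laws of $n$ observations from the cores by at most $C\{n(\mathcal E+\mathcal E')\}^{1/2}$.

*Proof.* We first define a scalar pair $Q(z_1,z_2)$ with variances $z_1,z_2$ and direct effect $\kappa$. For $Q(z,z)$, take $U$ and $V$ independent, with variances $a$ and $a/(1+2\kappa a)$ that sum to $2z$. The logarithms of both variances are 2-Lipschitz in $\log z$.

For $Q(z_1,z_2)$, start from $z=\sqrt{z_1z_2}$ and multiply the two components by $e^{t}$ and $e^{-t}$, where $t=\frac14\log(z_1/z_2)$. This preserves the direct effect. It maps $(U,V)$ to $(U\cosh t+V\sinh t,\ V\cosh t+U\sinh t)$.

Assign a group of $\ell_j$ genes to coordinate $j$. In each group choose an orthonormal basis whose first vector is constant and whose second has entries $\pm\ell_j^{-1/2}$. Place the following along the basis vectors:

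- along the first, the $j$th coordinate of the core;
- along the second, a pair $Q(z_1,z_2)$ with $z_i=\ell_j(1/2-\nu_j^{(i)})+1\in[\ell_j/4,3\ell_j/4]$;
- along each of the others, a pair $Q(1/2,1/2)$.

Genes outside the groups receive $Q(1,1)$. All the added pairs are independent of each other and of the core.

Every gene now has variance one. Correlations within a group equal $1/2$ or $\nu_j^{(i)}-z_i/\ell_j$. Correlations between groups are at most $1/4$ in absolute value. The same orthogonal change of basis is used in both tissues, so (a) and (b) follow.

For (c), replace each pair on a second basis vector by the one corresponding to $\nu_j^{(1)}=\nu_j^{(2)}=\bar\nu_j$. Apply (F1) to all these pairs together, first to change $t$ to zero and then to change $z$. Since $\operatorname{var}U/\operatorname{var}V\le1+3\kappa\ell_j$, the first step changes the standardized covariance by $O\{|t|(1+\kappa\ell_j)^{1/2}\}$ when this quantity is at most one. If it exceeds one, the required bound is trivial. The second step changes it by $O(|\nu_j^{(1)}-\bar\nu_j|+|\nu_j^{(2)}-\bar\nu_j|)$.

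As $|t|\lesssim|\nu_j^{(1)}-\nu_j^{(2)}|$, the expected cost is $O(\sqrt{n\mathcal E})$. After the replacement, the added pairs have a fixed law and carry no information. ∎

### 5.5 Proof of Theorem 2

We use a rank-one prior with random signs and the chi-square method, as in Ingster and Suslina (2003) and Cai and Ma (2013).

Let $\ell_0=4\lfloor p/8\rfloor$. Choose a multiple of 4, $\ell_1\le\ell_0$, with $\ell_1\asymp\min(p,1+1/\kappa)$, and put $q=\lfloor\ell_0/\ell_1\rfloor$. The core has a coordinate 0 with group size $\ell_0$ and $q$ coordinates with group size $\ell_1$. For $i=0,1$, set
$$a_i=\ell_i/8,\qquad\pi_i=1+2\kappa a_i,\qquad b_i=a_i/\pi_i .$$
Then $\pi_0\asymp1+\kappa p$, $\pi_1\asymp1+\kappa$ and $q\asymp\pi_0/\pi_1$. Hence $\sqrt q\,b_1\asymp p/\sqrt\Gamma$.

The null core has $A=\operatorname{diag}(a_0,a_1I_q)$, $B=\operatorname{diag}(b_0,b_1I_q)$ and $K=0$. It has direct effect $\kappa$.

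For the alternative, draw $w$ uniformly from $\{\pm q^{-1/2}\}^q$. For a small $c>0$, put
$$\theta_0^2=c\sqrt q/n,\qquad\theta_1^2=\theta_0^2\pi_1/\pi_0\asymp\theta_0^2/q\le c/n .$$
After division by the null standard deviations, let $(U_0,V_{1:q})$ and $(U_{1:q},V_0)$ be independent, with covariances
$$\begin{pmatrix}1&\theta_0w^\top\\\theta_0w&I+\theta_0^2(1-\pi_0^{-1})ww^\top\end{pmatrix},\qquad\begin{pmatrix}I&\theta_1w\\\theta_1w^\top&1+\theta_1^2(1-\pi_1^{-1})\end{pmatrix}.$$
Both are positive definite, because $\theta_0^2/\pi_0=\theta_1^2/\pi_1\lesssim c/n$.

For $\kappa>0$ this is (2) with $S=\theta_0\sqrt{a_0b_1}\,(e_0w^\top+we_0^\top)/(a_0+\varepsilon)$. For $\kappa=0$ we have $A=B$ and $K=K^\top$, so the two samples are independent. In both cases
$$\|\Delta\|_F^2\ge2\theta_0^2a_0b_1\asymp c\,p^2/(n\sqrt\Gamma).$$

The matrix $\Delta$ has zero diagonal, and each $\nu_j^{(i)}$ is within $O(\theta_0^2/q)$ of its null value $\bar\nu_j\le1/8$. So the alternative is a core, and $n\mathcal E\lesssim n\theta_0^4/q\le c^2$.

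By (F1), the $n$ copies of the second block are within $O(\sqrt c)$ of their null law. In the first block, the covariance of $V_{1:q}$ given $U_0$ is $I-\theta_0^2ww^\top/\pi_0$. Replacing it by $I$ costs $O(c)$.

Condition on the vector $\zeta$ of the $n$ standardized values of $U_0$. The chi-square divergence of the remaining mixture from the null satisfies
$$1+\chi^2=\mathbf E\exp(\theta_0^2\|\zeta\|^2w^\top w')\le e^{y^2/2},\qquad y=\theta_0^2\|\zeta\|^2/\sqrt q,$$
where $w'$ is an independent copy of $w$. The conditional distance is therefore at most $y$, and $\mathbf Ey=c$. For small $c$, Lemma 5 and (1) complete the proof. ∎

### 5.6 Proof of Theorem 3

Let $q=Mn$, where $M$ is a large integer. We show that the distance between the two data distributions is $O(M^{-1/2})$.

#### 5.6.1 The two priors

The core has coordinates $0,1,\dots,q$ and two more, called $v$ and $w$. Coordinate 0 has group size $\ell_0=4\lfloor p/8\rfloor$. The others have group size $\ell=4\lfloor p/\{8(q+2)\}\rfloor$. Put
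$$a_0=\frac{\ell_0}8,\quad a=\frac\ell8,\quad\varepsilon=\frac1{2\kappa},\quad b=\frac{\varepsilon a}{a+\varepsilon},\quad\eta^2=\frac\varepsilon a,\quad\lambda=q^{-1/2},\quad s=\frac18 .$$
If $C_0$ is large in terms of $M$, then $a\asymp p/q$ and $\eta^2\le1/q$. In particular, $\lambda a\ge\varepsilon$ and $\varepsilon/2\le b\le\varepsilon$.

For $0\le\theta\le1/4$, let $A_\theta$ have diagonal $(a_0,a,\dots,a,\lambda a,\varepsilon)$. Its only other nonzero entries are $A_{0v}=A_{v0}=\theta\sqrt{a_0\lambda a}$. Define the pair $\mathcal C_\theta$ by (2), with $A=A_\theta$ and $S=s(e_ve_w^\top+e_we_v^\top)$.

We have $A_0\succeq\varepsilon I$ and $(1-\theta)A_0\preceq A_\theta\preceq(1+\theta)A_0$. It follows that
$$G_0\succeq I/2,\qquad(1-\theta)G_0\preceq G_\theta\preceq(1+\theta)G_0,\qquad\Lambda_\theta\succeq\varepsilon I/3. \tag{7}$$
So $\mathcal C_\theta$ is nondegenerate and has direct effect $\kappa$. The matrix $K$ vanishes except for
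$$K_{0w}=s\theta\sqrt{a_0\lambda a},\qquad K_{vw}=s(\lambda a+\varepsilon),\qquad K_{wv}=2s\varepsilon .$$
When $\theta=0$, the matrix $B$ is diagonal, with $B_{jj}=b$ for $1\le j\le q$ and
$$B_{vv}=2s^2\varepsilon+\frac{\varepsilon\lambda a}{\lambda a+\varepsilon},\qquad B_{ww}=s^2(\lambda a+\varepsilon)+\frac\varepsilon2 .$$

The alternative is $\mathcal C_\theta$ with $\theta=q^{-1/2}$. It satisfies
$$\|\Delta\|_F^2\ge2K_{0w}^2\asymp p^2/q^{5/2}. \tag{8}$$
The null $\mathcal C_*$ is obtained from $\mathcal C_0$ by setting $K=0$ and replacing $A_{vv}$ and $A_{ww}$ by a sufficiently small $a_*\in(0,\varepsilon]$. It is exchangeable.

Both pairs are now rotated at random in the coordinates $1,\dots,q,v,w$. Draw $z=(z_1,\dots,z_q,0,1/\eta)$ with independent standard normal $z_j$. Given $z$, draw $O$ uniformly among the orthogonal matrices with $Oz=\|z\|e_w$, and apply it to both $U$ and $V$. This preserves the direct effect, exchangeability and (8).

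#### 5.6.2 Cost of unit variances

On the rotated coordinates $A+B\preceq2aI$, and also $A_{00}+B_{00}\le2a_0$. So the rotated pairs are cores.

By construction, $O_{wv}=0$ and $O_{ww}^2=(1+\eta^2\sum_{j\le q}z_j^2)^{-1}$. The law of $O$ is invariant under left multiplication by orthogonal matrices that fix $e_w$. Hence, for $j\notin\{0,w\}$,
$$\mathbf EO_{jv}^4\lesssim q^{-2},\qquad\mathbf EO_{jw}^4\lesssim\eta^4\le q^{-2}.$$

We bound $\mathcal E$ for both priors.

- For $j\notin\{0,w\}$, take $\bar\nu_j=(a+b)/(2\ell)$. Then $|\nu_j^{(i)}-\bar\nu_j|\lesssim O_{jv}^2+O_{jw}^2$.
- For $j=0$, take $\bar\nu_0=1/16$. The error is at most $\eta^2$.
- For $j=w$, we have $2\ell\nu_w^{(i)}=(a+b)(1-O_{ww}^2)+(A_{ww}+B_{ww})O_{ww}^2$, where $A_{ww}$ and $B_{ww}$ are the entries before rotation. Let $\bar\nu_w$ be the value at $A_{ww}=0$ and $O_{ww}^2=(1+\eta^2q)^{-1}$. The mean squared error is $O(\eta^4q)$.

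These terms contribute $O(1/q)$ in total.

The difference $\nu_j^{(1)}-\nu_j^{(2)}$ vanishes under the null, and for $j\in\{0,w\}$. Otherwise it equals $2s(\lambda a+3\varepsilon)O_{jv}O_{jw}/\ell$. Since $\kappa\ell=4/\eta^2$, its contribution is at most a constant times
$$\eta^{-2}\lambda^2\sum_j\mathbf E\,O_{jv}^2O_{jw}^2\lesssim\lambda^2=1/q .$$
Thus $n\mathcal E\lesssim1/M$ for both priors. By Lemma 5, it remains to compare the cores.

#### 5.6.3 Removing the leading factor

We compare $\mathcal C_\theta$ with $\mathcal C_0$ for a fixed rotation, which we may take to be the identity. By (F1), the laws of $U_1,\dots,U_n$ are within $O(\sqrt n\,\theta)$.

By (3), the conditional means of $V$ differ by $\varepsilon S(A_\theta^{-1}-A_0^{-1})U$. Under $\mathcal C_0$, this vector has expected squared norm $O(\varepsilon\theta^2)$. By (7), the conditional covariances differ by a matrix of rank at most three and norm $O(\varepsilon\theta)$, and both are at least $\varepsilon I/3$.

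A second use of (F1) shows that the total distance is $O(\sqrt n\,\theta)=O(M^{-1/2})$. It remains to compare the rotated versions of $\mathcal C_0$ and $\mathcal C_*$. In both, coordinate 0 is independent of the rest and has the same law, so we discard it.

#### 5.6.4 Reduction to a Gram matrix

Let $Z$ be the $(q+2)\times(2n+1)$ matrix whose columns are the unrotated vectors $U_k/\sqrt a$ and $V_k/\sqrt b$, followed by $z$. Given $Z$, the law of $OZ$ depends only on $Z^\top Z$. It therefore suffices to compare the two laws of $Z^\top Z$.

The first $q$ rows of $Z$ are independent standard normal vectors. The last two are independent of them and have the form
$$(x,h,0),\qquad(y,f,1/\eta),\qquad x,h,y,f\in\mathbb R^n .$$
The law of $(h,f)$ is the same under both cores, with
$$\sigma^2:=\operatorname{var}h_k\le17/16,\qquad\operatorname{var}f_k\lesssim\lambda/\eta^2 .$$

Under $\mathcal C_0$, the pair $(x,f)$ is independent of $(y,h)$, with $\operatorname{var}x_k=\lambda$ and $\operatorname{var}y_k=\eta^2$. Write the regressions as $x=c_1f+\tilde x$ and $y=c_2h+\tilde y$. Then
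$$c_1^2\operatorname{var}f_k\le\lambda,\qquad|c_2|\le\eta,\qquad\operatorname{var}\tilde x_k\le\eta^2/(2s^2),\qquad\operatorname{var}\tilde y_k\le\eta^2. \tag{9}$$
The second bound uses $B_{vv}\ge\varepsilon/2$. The third follows from $\lambda aB_{ww}-K_{vw}^2\le\lambda a\varepsilon/2$ and $B_{ww}\ge s^2\lambda a$.

Reveal $f$, which can only increase the distance. By a common rotation of the sample index in the $U$ and $V$ columns, we may assume $f=\|f\|e_1$. The joint law of $h$, $\tilde x$, $\tilde y$ and the first $q$ rows is unchanged.

Let $Z_\circ$ consist of the first $q$ rows of $Z$ and one further row. That row is $(0,h,0)$, with its entries in columns $U_1$ and $V_1$ replaced by new independent standard normal variables. Under $\mathcal C_0$, write
$$Z^\top Z=Z_\circ^\top Z_\circ+F+\Xi+P .$$
Here $F$ is the known outer product of $(0,f,1/\eta)$ with itself. The symmetric matrix $\Xi$ has entries
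$$\Xi(U_1,V_k)=c_1\|f\|h_k,\qquad\Xi(V_1,U_k)=\|f\|y_k,\qquad k\ge2,$$
and no other nonzero entries apart from their transposes.

Up to transposes, the remainder $P$ consists of the following pieces.

| Piece | Expected Frobenius norm |
|---|---|
| $xx^\top+yy^\top$ in the $(U,U)$ block | $O(n\lambda)$ |
| $y/\eta$ in the $(U,z)$ block | $O(\sqrt n)$ |
| $\tilde xh^\top$ in the $(U,V)$ block | $O(n\eta)$ |
| $\lVert f\rVert(c_1h_1+y_1)$ at $(U_1,V_1)$ | $O(\sqrt{n\lambda})$ |
| the effect of the two replaced entries | $O(\sqrt n)$ |

As $\lambda,\eta\le n^{-1/2}$, we have $\mathbf E\|P\|_F\lesssim\sqrt n$. Under $\mathcal C_*$, the vectors $x$ and $y$ have entries of variance $a_*/a$. So for small $a_*$, the same decomposition and bound hold with $\Xi=0$.

Condition on everything except the first $q$ rows. Lemma 4 then removes $P$, under either core, at an expected cost of $O(\sqrt{n/q})=O(M^{-1/2})$. It remains to compare $Z_\circ^\top Z_\circ+\Xi$ with $Z_\circ^\top Z_\circ$, given $f$.

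#### 5.6.5 Averaging over the remaining shift

The shift $\Xi$ is too large for Lemma 4. We use instead the fact that it remains random given the other columns.

Let $N=2n-1$, and let $W_1$ be the Gram matrix of the $N$ columns of $Z_\circ$ other than $U_1$ and $V_1$. Those two columns are standard normal and independent of all the rest. The blocks of $Z_\circ^\top Z_\circ$ can thus be written
$$W_1,\qquad W_1^{1/2}\zeta,\qquad\zeta^\top\zeta+W_2 .$$
Here $\zeta$ is an $N\times2$ standard normal matrix, and $W_2$ is a $2\times2$ standard Wishart matrix with $q+1-N$ degrees of freedom. They are independent of each other and of $(W_1,\Xi,f)$.

Let $\Xi_{12}$ be the $N\times2$ block of $\Xi$, and put $X=W_1^{-1/2}\Xi_{12}$. Adding $\Xi$ replaces $\zeta$ by $\zeta+X$ in the middle block only.

By (F3) and Markov's inequality,
$$qI/2\preceq W_1\preceq2qI \tag{10}$$
except with probability $O(M^{-1/2})$. We condition on $f$ and on a value of $W_1$ satisfying (10).

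Write $h'=(h_2,\dots,h_n)$ and $\bar h=(0,h',0)\in\mathbb R^N$. Before conditioning, $W_1-\bar h\bar h^\top$ is a standard Wishart matrix with $q$ degrees of freedom, independent of $h'$. The conditional density of $h'$ is therefore proportional to
$$\exp\{(1-\sigma^{-2})\|h'\|^2/2\}\,(1-\bar h^\top W_1^{-1}\bar h)_+^{\gamma},\qquad\gamma=(q-N-1)/2\ge q/4 .$$
This density is even. The Hessian of its negative logarithm is at least
$$\{2\gamma/\|W_1\|-(1-\sigma^{-2})\}I\succeq(1/4-1/17)I .$$

The block $\Xi_{12}$ is linear in $h'$ and in the independent Gaussian vector $\tilde y$. Hence (F4), (9) and (10) give
$$\mathbf E(e^{\langle u,X\rangle}\mid W_1,f)\le e^{\omega\|u\|_F^2/2},\qquad\omega=C\|f\|^2(c_1^2+\eta^2)/q,\qquad\mathbf E\omega\lesssim n\lambda/q. \tag{11}$$

We next replace $\zeta$ by $\zeta+X$ in the last block as well. This translates $W_2$ by a matrix of Frobenius norm at most $\|X\|_F^2+2\|\zeta^\top X\|_F$. By (11), its conditional mean is $O(N\omega+\sqrt{N\omega})$, and $N\,\mathbf E\omega\lesssim\sqrt n$. Lemma 4 bounds the expected cost by $O(M^{-1/2})$.

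The two Gram matrices are now the same function of $(W_1,W_2,\zeta+X)$ and of $(W_1,W_2,\zeta)$. Let $X'$ be a conditionally independent copy of $X$. For $\omega<1$, two uses of (11) show that the conditional chi-square divergence of $\zeta+X$ from $\zeta$ satisfies
$$1+\chi^2=\mathbf Ee^{\langle X,X'\rangle}\le\mathbf Ee^{\omega\|X\|_F^2/2}=\mathbf Ee^{\sqrt\omega\langle\zeta,X\rangle}\le\mathbf Ee^{\omega^2\|\zeta\|_F^2/2}=(1-\omega^2)^{-N}.$$
So the conditional distance is $O(\sqrt N\,\omega)$. This bound is trivial when $N\omega^2>1/2$. Its expectation is $O(n^{3/2}\lambda/q)=O(M^{-3/2})$.

Adding all the costs, the two data distributions are within $O(M^{-1/2})$. Fix $M$ so that the distance is less than $1-\alpha-\beta$. By Lemma 5, the null prior is supported on $\mathcal N_{\rm ex}$ and the alternative prior on $\mathcal D(\kappa)$. By (1) and (8), every alternative has $\delta_0^2\gtrsim M^{-5/2}p^2/n^{5/2}$. ∎

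### 5.7 Proof of Theorem 4

(a) By Lemma 2, $\rho(\mathcal N_\kappa)\le\rho(\mathcal N_{\rm ex})\le\rho(\mathcal N)$. Theorem 1 gives the upper bound. If $\Gamma\le4C_0n^3$, Theorem 2 gives the lower bound.

Suppose $\Gamma>4C_0n^3$. If $\kappa\le1$, then $p\ge\kappa p\ge C_0n^3$. If $\kappa>1$ and $p\ge C_0n$, then $(\kappa p)^2\ge p\Gamma/4\ge C_0^2n^4$. In both cases Theorem 3 applies, and together with Theorem 2 it gives the lower bound.

(b) The lower bound is Theorem 2. For the upper bound, compute $T=T(I)$ from all $n$ pairs and reject if $|T|>Cp^2/(n\sqrt\Gamma)$.

On $\mathcal N_\kappa$, Lemma 2 gives $\|B\|_F\le4Lp/\sqrt\Gamma$. By (5) and Chebyshev's inequality, the test has level $\alpha$ for large $C$.

Under any alternative, $T$ is a polynomial of degree four with $\mathbf E|T|\ge\|\Delta\|_F^2$. By (F2), $|T|>c\|\Delta\|_F^2$ with probability at least $1-\beta$, for a constant $c>0$. The result follows from (1). ∎
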